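# On Randomization, k-Anonymity and the Exchange Rate Between Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

A perturbed record is k-randomized when at least k original records fit it as well as its true source does. This measure was proposed as an analogue of k-anonymity. We turn the analogy into a conversion and determine its rate. A server which knows the records can correlate their perturbations, without changing the distribution of any one of them, so that every record of randomization level $k$ is certain to lie among $\lfloor k/L(k)\rfloor$ identical rows. Here $L(k)$ and $k/L(k)$ are nondecreasing, and $L(1)$ is large in terms of $\epsilon$. The conversion exists for every database and randomizer if $\sum_k 1/(kL(k))\le 1-\epsilon$. It fails for some (non-additive) randomizer if this sum is at least $1+\epsilon$. We deduce that any method which releases one row per person with linkage confidence at most $1/k$ can be replaced by $(1-o(1))k/\ln k$-anonymity with the same row distributions. The leading constant is optimal. For $N$ records, the worst-case loss factor is $\Theta(\ln N)$ for gaussian perturbations, whereas uniform perturbations lose nothing. We also give a version with high probability guarantees which needs no trusted server. We do not claim efficient algorithms.

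## 1 Introduction

Privacy preserving data mining began with two models which look unrelated. In k-anonymity [16], a trusted server coarsens the table until every row occurs at least $k$ times. In randomization [3], each person adds noise to her own record, and typically no two rows are equal.

Aggarwal [1] connected the two by counting the original records which fit a perturbed record at least as well as its source. He suggested that making this count at least $k$ gives an equivalent of k-anonymity. He found that the count suffers from a curse of dimensionality, as k-anonymity does [2], and proposed the design of better randomization methods as future work. Other probabilistic or relaxed forms of k-anonymity have since been introduced [11, 19, 21]. Two questions remain. Is the equivalence real? And how much can any randomization method gain over k-anonymity?

We make the following contributions:

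(1) We show that randomization levels can be converted into groups of identical rows, for all records at once and with probability one. Every record keeps exactly its original perturbing distribution. Only the dependence between records changes.

(2) We find the sharp threshold for this conversion. For regular and sufficiently large $L$, converting level $k$ into group size $\lfloor k/L(k)\rfloor$ is always possible when $\sum_k 1/(kL(k))\le1-\epsilon$, and sometimes impossible when the sum is at least $1+\epsilon$ (Theorems 3.1 and 3.2). Neither the number of records nor the dimensionality appears.

(3) For large $k$, we convert every one-row-per-person method with linkage confidence at most $1/k$ into $(1-o(1))k/\ln k$-anonymity. No loss measure which is a sum over rows increases in expectation, and the rate is optimal (Theorem 3.3).

(4) We show that a logarithmic loss is necessary for gaussian perturbations of some high dimensional databases. Uniform perturbations need no loss.

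(5) Without a trusted server, a public random seed converts all levels above $O(\ln^2N)$ with high probability, at a loss of $O(\ln N)$. We show that this dependence on $N$ is unavoidable for general randomizers.

The closest earlier result known to us is that of Alon and Wormald [5]. They use the local lemma and Hall's theorem to partition a $k$-regular graph, for large $k$, into stars with $k/(7\ln k)$ edges. This concerns sets of a single size and prescribes no distributions. We start from their plan of selecting sets and then matching. We must also preserve all the distributions exactly, treat all set sizes together, and lose no constant factor. As a by-product, their constant $1/7$ improves to the optimal value 1.

Fractional covering [14] bounds the total number of groups within a logarithmic factor, but does not bound the size of each group. Poisson couplings [6, 13] preserve distributions, but guarantee agreement only with some probability. We use their construction in Section 5. We also borrow repeated halving under the local lemma from Feige [9], and the passage from linear costs to exact marginals from Carr and Vempala [8].

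Section 2 sets up the model, and Section 3 determines the exchange rate. Section 4 treats gaussian and uniform perturbations. Section 5 removes the trusted server, and Section 6 discusses limitations.

## 2 Effects of Coordination

The database contains records $X_1\ldots X_N$. Record $v$ is released as a random row $Z_v$ with density $f_v$, taken with respect to a common $\sigma$-finite measure $dz$ on a standard Borel space. For additive perturbation, $f_v(z)=f_Y(z-X_v)$. We allow arbitrary densities, so that categorical and data-dependent methods are included. The rows are published in random order.

**Definition 2.1** *The randomization level [1] and the group size of record $v$ are*
$$kr_v=|\{u: f_u(Z_v)\ge f_v(Z_v)\}|,\qquad gs_v=|\{u: Z_u=Z_v\}|.$$
*The record is k-randomized if $kr_v\ge k$. The table is m-anonymous if $gs_v\ge m$ for all $v$.*

**Definition 2.2** *A coordination is a joint distribution of $Z_1\ldots Z_N$ under which each $Z_v$ has density $f_v$.*

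Independent perturbation is one coordination. All coordinations give the same distribution to each $kr_v$. They also give the same expectation to every sum over rows, such as a total distortion or a histogram count.

**Definition 2.3** *An exchange function is a map $L$ from the positive integers to $[1,\infty)$ such that $L(k)$ and $k/L(k)$ are nondecreasing. It is achievable if every finite family $f_1\ldots f_N$ has a coordination under which, with probability one,*
$$gs_v\ge\lfloor kr_v/L(kr_v)\rfloor\quad\text{for all }v. \tag{1}$$
*We write $\kappa(L)=\sum_{k\ge1}1/(kL(k))$.*

We first reduce achievability to a finite problem. A *crowd system* is a family of nonempty sets $A$ of records, called crowds, with weights $w_A>0$ such that $\sum_{A\ni v}w_A=1$ for every $v$. An *assignment* chooses a crowd $A_v\ni v$ for each $v$. It is *good* if every crowd $A$ which is chosen at all is chosen by at least $\lfloor |A|/L(|A|)\rfloor$ records.

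**Lemma 2.1** *Suppose that every crowd system has a random good assignment with $P(A_v=A)=w_A$ for all $v\in A$. Then $L$ is achievable.*

**Proof:** For $t>0$, let $A(z,t)=\{u:f_u(z)\ge t\}$. Let $w_A$ be the $dz\,dt$ measure of the region on which $A(z,t)=A$. The regions with $A\ni v$ partition the set $\{0<t\le f_v(z)\}$, which has measure 1. So the nonempty sets of positive weight form a crowd system.

Independently of the assignment, draw a uniform point $(z_A,t_A)$ from the region of each crowd, and put $Z_v=z_{A_v}$. The point used by $v$ is uniform under the graph of $f_v$, so $Z_v$ has density $f_v$. Every record counted by $kr_v$ belongs to $A_v$, so $kr_v\le|A_v|$. Records which choose the same crowd release the same row. Since $k/L(k)$ is nondecreasing, (1) follows. ■

## 3 The Exchange Rate

Fix $\epsilon\in(0,1)$. In Sections 3.1 and 3.2, $o(1)$ denotes a quantity which tends to zero as $L(1)\to\infty$, uniformly in everything except $\epsilon$.

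### 3.1 Achievable Rates

We use the local lemma in the following form.

**Lemma 3.1** *Consider finitely many independent variables, with numbers $\eta_i\in(0,1]$, and write $\eta(S)=\sum_{i\in S}\eta_i$. Consider finitely many bad events $E$, each determined by a nonempty set $S(E)$ of variables. Suppose that for every $i$,*
$$\sum_{E:\,i\in S(E)}P(E)\,e^{\eta(S(E))}\le\eta_i/2. \tag{2}$$
*Then with positive probability no bad event occurs. The law $P^*$ conditioned on this satisfies $P^*(G)\le e^{\eta(S)}P(G)$ for every event $G$ determined by the variables in $S$.*

**Proof:** The asymmetric local lemma [10, Theorems 1.1 and 2.1] assumes numbers $x_E\in(0,1)$ with $P(E)\le x_E\prod(1-x_{E'})$, the product being over the other bad events which share a variable with $E$. It concludes that $P^*$ exists, and that $P^*(G)\le P(G)/\prod(1-x_{E'})$, the product now being over the bad events which share a variable with $G$.

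Discard events of probability zero, and take $x_E=P(E)e^{\eta(S(E))}\le1/2$. We have $1-x\ge e^{-2x}$ on $[0,1/2]$. So by (2), the product over the events which involve a variable of $S$ is at least $e^{-\eta(S)}$. This gives both the hypothesis and the stated bound. ■

Now fix a crowd system and an exchange function with $\kappa(L)\le1-\epsilon$. Write $L_A=L(|A|)$, and let $\ell_A$ be the power of two with $\ell_A\le L_A<2\ell_A$. Since $\kappa(L)\ge\sum_{j\le k}1/(jL(k))\ge(\ln k)/L(k)$, we have
$$|A|\le e^{2\ell_A}. \tag{3}$$
Also fix arbitrary *preferences* $a(v,A)\in\{1,2\}$ for $v\in A$, and put $\bar a_v=\sum_{A\ni v}w_Aa(v,A)$. They will be used at the end to cancel all approximation errors.

The first step replaces the crowd system by a sparse one.

**Lemma 3.2** *There is a random finite collection of copies of crowds, each copy of $A$ having weight $y_A=\ell_A^{-4}$, with the following properties.*

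*(a) In every outcome and for every $v$, the copies containing $v$ satisfy $\sum y_A=1+o(1)$ and $\sum a(v,A)y_A=\bar a_v+o(1)$.*

*(b) The expected total weight of the copies of $A$ is $(1+o(1))w_A$.*

**Proof:** Choose a power of two $\tau$ which is at most $\ell_A^{-4}$ and $w_A/L(1)$ for all $A$. Start with $\lfloor w_A/\tau\rfloor$ copies of each $A$, of weight $\tau$. Call a copy of $A$ active if $\tau<\ell_A^{-4}$. In one round, a fair coin for each active copy decides whether it is deleted or has its weight doubled. Then $\tau$ is doubled. We stop when no copy is active. All rounds have $\tau<(2/L(1))^4$.

For a record $v$ in an active copy, the bad event is that one of the two sums in (a) changes by more than $\tau^{1/4}$. Inductively, the total weight at $v$ is at most 2, so at most $2/\tau$ coins are involved. By Hoeffding's inequality, the bad event has probability at most $4\exp(-\tau^{-1/2}/16)$. By (3), an active copy has at most $\exp(2\tau^{-1/4})$ members. Hence (2) holds with all $\eta_i=\tau$ when $L(1)$ is large. We perform the round under $P^*$.

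The total change in either sum is at most $\sum\tau^{1/4}=o(1)$, summed over the rounds. This maintains the induction and proves (a). Under $P^*$, each side of a coin has probability at most $e^\tau/2$. So a round multiplies the expected weight of a copy by $1+O(\tau)$, which proves (b). ■

Call an array $x(v,A)\ge0$, indexed by pairs $v\in A$, *feasible* if $\sum_Ax(v,A)=1$ for every $v$, and every column sum $\sum_vx(v,A)$ is either zero or at least $|A|/L_A$. Put $\gamma=\epsilon/8$.

**Lemma 3.3** *If $L(1)$ is large enough, there is a random feasible array with*
$$E[x(v,A)]=w_A\left(1-\gamma+\gamma\,\frac{a(v,A)}{\bar a_v}+o(1)\right)\quad\text{for all }v\in A. \tag{4}$$

**Proof:** Fix an outcome of Lemma 3.2. In this proof $A$ and $B$ denote copies, which we treat as distinct crowds. It suffices to prove (4) for copies, with $y_A$ in place of $w_A$. Adding up the columns of the copies of a crowd preserves feasibility, and Lemma 3.2(b) then gives (4).

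The copies with $\ell_A=\ell$ form *layer* $\ell$. Let $\theta(v,\ell)\le2$ be the total weight of those which contain $v$. There are at most $2\ell^4$ of them.

Select each copy independently with probability $p_A=(1-2\gamma)L_Ay_A$. Let $s_A=1/((1-2\gamma)L_A)$ if $A$ is selected, and $s_A=0$ otherwise. Then $E[s_A]=y_A$ and $s_A\le2/L_A$. We apply Lemma 3.1 to these selections with $\eta_A=\ell_A^{-14}$. The copies containing any one record have total $\eta$ equal to $o(1)$.

*Step 1: every record is covered.* Put
$$\Lambda_v(k)=\sum_{A\ni v,\ |A|\le k}p_A,\qquad h(k)=\ln k+15\ln L(k),\qquad h(0)=0.$$
Suppose that $\Lambda_v(k)<h(k)$ for $1\le k\le K$. Since $1/L$ is nonincreasing, summation by parts gives
$$(1-2\gamma)\sum_{A\ni v,\,|A|\le K}y_A=\sum_{k\le K}\frac{\Lambda_v(k)-\Lambda_v(k-1)}{L(k)}\le\sum_{k\le K}\frac{h(k)-h(k-1)}{L(k)}\le\kappa(L)+\frac{15(1+\ln L(1))}{L(1)}.$$
The last step uses $\ln\frac{k}{k-1}\le\frac1{k-1}$, and bounds the sum of the increments of $\ln L$, each divided by $L$, by $\int_{L(1)}^\infty t^{-2}dt$.

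So these copies have total weight at most $1-\epsilon/2$. By Lemma 3.2(a), this is impossible for $K=N$. Hence there is a least $K_v\ge1$ with $\Lambda_v(K_v)\ge h(K_v)$, and
$$\sum_{A\ni v,\ |A|\ge K_v}y_A\ge\epsilon/3. \tag{5}$$

The bad event for $v$ is that no copy $A\ni v$ with $|A|\le K_v$ is selected. Its probability is at most $e^{-h(K_v)}=1/(K_vL(K_v)^{15})$. A copy $A$ is involved in at most $|A|$ such events, and all of them have $K_v\ge|A|$. They contribute at most $2L_A^{-15}\le\eta_A/4$ to (2).

*Step 2: few members of any crowd are overloaded.* Let $B$ be in layer $\ell$, and let $v\in B$. Call $(v,B)$ *overloaded* if
$$\sum\{s_A:\ A\ni v,\ A\ne B,\ \ell_A=\ell,\ |A|\le|B|\}>\theta(v,\ell)+\ell^{-1/3}.$$
The terms are at most $2/\ell$ and their total variance is at most $4/\ell$. By Bernstein's inequality, an overload has probability at most $q=\exp(-\ell^{1/3}/10)$.

Let $O_B$ be the fraction of $v\in B$ for which $(v,B)$ is overloaded. It depends on too many selections to be handled by one bad event. We therefore reveal the selections in order of their influence on it.

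For $A$ and $B$ in layer $\ell$ with $|A|\le|B|$, put $\rho(A,B)=|A\cap B|/|B|$. For other pairs put $\rho=0$. Changing the selection of $A$ changes $O_B$ by at most $\rho(A,B)$. Counting incidences, and using $|A|\le|B|$ for the second sum, gives
$$\sum_A\rho(A,B)\le2\ell^4,\qquad\sum_B\rho(A,B)\le2\ell^4. \tag{6}$$
For $0\le r\le3\ell$, let $S_r(B)=\{A:\rho(A,B)\ge2^{-r}\ell^{-9}\}$. This set contains $B$. By (6), it has at most $2^{r+1}\ell^{13}$ elements, so $\eta(S_r(B))\le2^{r+1}/\ell$. Also, each $A$ lies in $S_r(B)$ for at most $2^{r+1}\ell^{13}$ copies $B$.

Let $O_{B,r}$ be the conditional expectation of $O_B$ given the selections in $S_r(B)$. By (3), every nonzero $\rho(A,B)$ is at least $2^{-3\ell}$, so $O_{B,3\ell}=O_B$. The bad events are
$$O_{B,0}>1/\ell,\qquad\text{and}\qquad O_{B,r}-O_{B,r-1}>\ell^{-2}\quad(1\le r\le3\ell).$$
If none of them occurs, then $O_B\le4/\ell$.

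The first event has probability at most $\ell q$, by Markov's inequality. For the others we use McDiarmid's inequality [15]: a function of independent variables with bounded differences $c_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$. Condition on $S_{r-1}(B)$. The variables in $S_r(B)\setminus S_{r-1}(B)$ have $\sum c_i^2\le2^{1-r}\ell^{-9}\cdot2\ell^4$. So the $r$th event has probability at most $\exp(-2^r\ell/2)$.

For a copy in layer $\ell$, these events contribute to (2) at most
$$2\ell^{14}q\,e^{2/\ell}+\sum_{r\ge1}2^{r+1}\ell^{13}\exp\!\big(-2^r(\ell/2-2/\ell)\big)\le\ell^{-14}/4$$
when $\ell$ is large. Together with Step 1, this verifies (2). We now draw the selections from $P^*$.

*Step 3: the array.* Let $x^0(v,A)=(1-\gamma)s_A$ if $(v,A)$ is not overloaded, and $x^0(v,A)=0$ otherwise. A selected copy $B$ has column sum at least
$$\frac{(1-\gamma)(1-4/\ell_B)\,|B|}{(1-2\gamma)L_B}\ge\frac{|B|}{L_B}.$$

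To bound a row sum, fix $v$ and a layer $\ell$. Take a largest $B$ in this layer with $x^0(v,B)>0$, if there is one. The pair $(v,B)$ is not overloaded, so the layer contributes at most $(1-\gamma)(\theta(v,\ell)+\ell^{-1/3}+2/\ell)$. Summing over the powers of two $\ell>L(1)/2$ gives at most $(1-\gamma)(1+o(1))\le1$.

Let $R_v=1-\sum_Ax^0(v,A)\in[0,1]$ and $T_v=\sum_{A\ni v}a(v,A)s_A$. Step 1 guarantees that $T_v\ge1/L(K_v)$. Hence the following array is feasible:
$$x(v,A)=x^0(v,A)+R_v\,a(v,A)s_A/T_v.$$

*Step 4: its expectation.* Fix $v\in A$. Apply Lemma 3.1 to the selection of $A$ and to its complement. Since $\eta_A=o(p_A)$, we get $P^*(A\text{ selected})=(1+o(1))p_A$. Consequently, every event $G$ determined by the copies containing $v$ satisfies
$$P^*(G\mid A\text{ selected})\le2P(G\mid A\text{ selected}). \tag{7}$$
Condition on the selection of $A$, and put $W=x(v,A)/s_A$. This depends only on the copies containing $v$. It remains to show that its mean under $P^*$ is $1-\gamma+\gamma a(v,A)/\bar a_v+o(1)$.

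Under $P$, the sum of the $s_B$ over the copies $B\ni v$ in layer $\ell$ has conditional mean at most $\theta(v,\ell)+2/\ell$ and variance at most $4/\ell$. By Chebyshev's inequality, the probability that some pair $(v,B)$ is overloaded is $\sum_\ell O(\ell^{-1/3})=o(1)$.

Likewise, $\sum_{B\ni v}s_B=1+o(1)$ and $T_v=\bar a_v+o(1)$ with probability $1-o(1)$. When these estimates hold and no pair is overloaded, $R_v=\gamma+o(1)$, and $W$ has the required value. By (7), this has probability $1-o(1)$ under $P^*$ as well.

For the exceptional outcomes we use $0\le W\le1+2/T_v$. Those with $T_v>\epsilon/6$ contribute $o(1)$ to the mean. The copies in (5) have $s_B\le2/L(K_v)$, so the Chernoff bound gives
$$P(T_v\le\epsilon/6\mid A\text{ selected})\le\exp(-\epsilon L(K_v)/48).$$
By (7) and the bound $T_v\ge1/L(K_v)$, these outcomes contribute at most $2(1+2L(K_v))\exp(-\epsilon L(K_v)/48)=o(1)$. ■

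**Theorem 3.1** *For every $\epsilon\in(0,1)$ there is an $L_0$ with the following property. Let $L$ be an exchange function with $L(1)\ge L_0$ and $\kappa(L)\le1-\epsilon$. Then every crowd system has a random good assignment with $P(A_v=A)=w_A$ for all $v\in A$. In particular, $L$ is achievable.*

**Proof:** Identify assignments with 0–1 arrays, and let $\mathcal K$ be the convex hull of the good assignments.

Every feasible array $x$ lies in $\mathcal K$. Indeed, consider the nonnegative arrays with row sums 1 whose column sums lie between the floor and the ceiling of those of $x$. They form a bipartite flow polytope, so its vertices are integral. These vertices are good assignments.

Suppose that the array $w(v,A)=w_A$ is not in $\mathcal K$. Then some array $c$ has $\langle c,x\rangle>\langle c,w\rangle$ for all $x\in\mathcal K$. Subtracting a constant from each row, we may assume that $\sum_Aw_Ac(v,A)=0$ for every $v$. Then $\langle c,x\rangle>0$ for every feasible $x$.

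Put $C_v=\sum_Aw_A|c(v,A)|$. Choose $a(v,A)=2$ when $c(v,A)<0$, and $a(v,A)=1$ otherwise. Then $\sum_Aw_Aa(v,A)c(v,A)=-C_v/2$ and $\bar a_v\le2$. The array of Lemma 3.3 therefore satisfies
$$E\langle c,x\rangle\le\sum_v(-\gamma/4+o(1))\,C_v\le0$$
when $L_0$ is large. This is a contradiction. So $w\in\mathcal K$, which is the first claim. The second follows from Lemma 2.1. ■

### 3.2 Unachievable Rates

The basic obstruction is a set whose translates cover inefficiently. Random constructions of this kind are classical [4, 7].

**Lemma 3.4** *Let $0<\theta\le1/2$, and let $b\ge4$ and $n\ge b^5e^{(1+\theta)\theta b}$ be integers. There is a set $S\subseteq\mathbb Z_n$ with $|S|\ge\lfloor\theta n\rfloor$ such that every set of at most $b$ points is missed by some translate $x+S$.*

**Proof:** Write $n=rb^5e^{(1+\theta)\theta b}$ with $r\ge1$. Put each element in $S$ independently with probability $\theta$. A nonempty set $U$ of at most $b$ points has at least $n/b^2$ pairwise disjoint translates $U-x$. These miss $S$ independently, each with probability at least $(1-\theta)^b\ge e^{-(1+\theta)\theta b}$.

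So the covering property fails with probability at most $n^be^{-rb^3}$. This is less than $1/2$, because $\ln n\le\ln r+5\ln b+b$. The median of $|S|$ is at least $\lfloor\theta n\rfloor$, so some outcome has both properties. ■

We now place copies of this obstruction at every scale of $k$. Their effects add up to $\kappa(L)$.

**Theorem 3.2** *For every $\epsilon\in(0,1)$ there is an $L_0$ such that no exchange function with $L(1)\ge L_0$ and $\kappa(L)\ge1+\epsilon$ is achievable.*

**Proof:** Put $\gamma=\epsilon/20$ and $T=\lceil2/\gamma\rceil$. Constants in $O(\cdot)$ may depend on $\epsilon$.

*The scales.* Choose $K$ with $\sum_{k\le K}1/(kL(k))\ge1+\epsilon/2$. Split $\{1\ldots K\}$ into intervals according to the value of $\lfloor\log_{1+\gamma}(L(k)/L(1))\rfloor$. Let $k_1<k_2<\cdots$ be their right endpoints, and let $k_0=1$. Then
$$\sum_j\frac{\ln(k_j/k_{j-1})}{L(k_j)}\ge\frac{1+\epsilon/2}{1+\gamma}-o(1). \tag{8}$$
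Put $b_j=\lceil(1+3\gamma)L(k_j)\rceil$ and $n_j=\lfloor(\gamma k_j/k_{j-1})^{1/T}\rfloor$. Since $L(k_j)\ge(1+\gamma)^{j-1}L(1)$, we have $\sum_j(\ln b_j)/b_j=o(1)$.

Keep only the indices with $n_j>b_j^5$. For these, take $S_j\subseteq\mathbb Z_{n_j}$ from Lemma 3.4, with $b=b_j$ and
$$\theta_j=\min\left\{\gamma,\ \frac{\ln(n_j/b_j^5)}{(1+\gamma)b_j}\right\}.$$

We claim that $\sum T|S_j|/n_j\ge1$ over the kept indices. This is clear if some $\theta_j=\gamma$. Otherwise, a kept index has $\ln(k_j/k_{j-1})\le(1+\gamma)b_jT\theta_j+O(\ln b_j)$, and a discarded index has $\ln(k_j/k_{j-1})=O(\ln b_j)$. Also $b_j\le(1+4\gamma)L(k_j)$ and $|S_j|/n_j\ge\theta_j-b_j^{-5}$. By (8), the sum is at least
$$\frac{1+\epsilon/2}{(1+\gamma)^2(1+4\gamma)}-o(1)>1.$$

List the kept indices in increasing order, each $T$ times, as stages $s=1\ldots R$. From now on, $k_s$, $b_s$, $n_s$ and $S_s$ denote the parameters of stage $s$. By the claim, there are probabilities $\pi_s\le|S_s|/n_s$ which sum to 1. By the choice of the $n_j$, we have $n_1\cdots n_s\le\gamma k_s$.

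*The database.* There is one *core* record for each $x\in\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_R}$. It picks stage $s$ with probability $\pi_s$ and releases
$$(s,\ x_{s+1}\ldots x_R,\ x_s+Y),\qquad Y\text{ uniform on }S_s.$$
Call $(s,x_{s+1}\ldots x_R)$ the *cell* of this row. Each cell also has $k_s$ *filler* records. They release that cell with a uniform last entry in $\mathbb Z_{n_s}$.

*The contradiction.* Since $1/n_s\ge\pi_s/|S_s|$, every record which releases a row in a cell of stage $s$ has level at least $k_s$. At most $(1+\gamma)k_s$ records can release such a row. Suppose that a possible table satisfies (1). As $k_s>b_s^5$, the number of distinct rows in the cell is at most
$$\frac{(1+\gamma)k_s}{\lfloor k_s/L(k_s)\rfloor}\le b_s.$$

Choose $x_R,x_{R-1},\ldots,x_1$ in this order. By Lemma 3.4, we can choose $x_s$ so that $x_s+S_s$ misses the last entries of all rows in the cell $(s,x_{s+1}\ldots x_R)$. The table then contains no row which the core record $x$ could have released, a contradiction. ■

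Applying the two theorems to large multiples of $L$ gives a convergence test.

**Corollary 3.1** *Some constant multiple of an exchange function $L$ is achievable if and only if $\sum_k1/(kL(k))$ converges.*

**Conclusion 3.1** *To convert all levels at once, for all randomizers and database sizes, a loss of order $\ln k\,(\ln\ln k)^2$ suffices. A loss of order $\ln k\,\ln\ln k$ does not.*

### 3.3 Arbitrary Release Methods

Often only one target level $k$ matters. Consider
$$L(j)=\frac{\ln k}{1-\epsilon}\,\max\{1,j/k\}. \tag{9}$$
Here $\kappa(L)\le(1-\epsilon)(2+\ln k)/\ln k$. So Theorem 3.1 applies, with $\epsilon/2$, when $k$ is large.

**Corollary 3.2** *Let $k$ be large enough in terms of $\epsilon$. Every family $f_1\ldots f_N$ has a coordination under which, with probability one, $gs_v\ge\lfloor(1-\epsilon)\min\{kr_v,k\}/\ln k\rfloor$ for all $v$.*

Thus outliers with low levels do not spoil the guarantee for the other records.

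Now consider any method which releases one row per person. It may use a trusted server and may treat the records jointly. Let $f_v$ be the density of the row of $v$.

**Definition 3.1** *The method has confidence at most $1/k$ if $f_v(z)\le\frac1k\sum_uf_u(z)$ for all $v$ and almost all $z$.*

This bounds the Bayes probability of [1, Observation 2.1]. It holds if all records are always k-randomized, since the largest of the $f_u(z)$ is then attained at least $k$ times. It also holds if an adversary who knows the database and sees the whole table can never attribute a row to a person with posterior probability above $1/k$. The reason is that the posterior given one row is an average of posteriors given the table.

**Theorem 3.3** *Let $\epsilon\in(0,1)$, and let the integer $k$ be large enough in terms of $\epsilon$.*

*(a) For every database and every method of confidence at most $1/k$, there is a coordination whose table is $\lfloor(1-\epsilon)k/\ln k\rfloor$-anonymous with probability one.*

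*(b) There is a database, with an additive perturbation on a cyclic domain, for which every record is always k-randomized, but no possible table is $(1+\epsilon)k/\ln k$-anonymous.*

**Proof:** (a) Let $F=\sum_uf_u$. Where $F(z)>0$, the numbers $kf_v(z)/F(z)$ lie in $[0,1]$ and sum to $k$. Lay half-open intervals of these lengths end to end, and take the records whose intervals meet a uniformly shifted copy of the integers. This gives a distribution $Q(A\mid z)$ on sets of size $k$ with
$$\sum_{A\ni v}Q(A\mid z)F(z)/k=f_v(z).$$
So the weights $w_A=\int Q(A\mid z)F(z)\,dz/k$ define a crowd system.

Take the assignment of Theorem 3.1 for the function (9). Independently, draw $z_A$ with density $Q(A\mid z)F(z)/(kw_A)$, and put $Z_v=z_{A_v}$. The displayed identity shows that $Z_v$ has density $f_v$. Every group has the required size.

(b) Put $\theta=\epsilon/5$, $n=\lceil k/\theta\rceil$ and $b=\lfloor(1-2\theta)(\ln k)/\theta\rfloor$. Lemma 3.4 applies, since $b^5k^{1-\theta}\le n$ for large $k$. Shrink its set $S$ to exactly $k$ elements. Let the database be $\mathbb Z_n$, and let the perturbation be uniform on $S$. Every level equals $k$. The rows of any table meet every translate of $S$, so there are more than $b$ distinct rows. Some group therefore has size at most $n/(b+1)<(1+\epsilon)k/\ln k$. ■

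In (b), we may add the same perturbation to all records. The posterior given the whole table is then at most $1/k$. So the rate is optimal under that stronger requirement too.

Let $c(v,z)\ge0$ be any measure of the information lost when record $v$ is released as $z$. The coordination in (a) has the same expected value of $\sum_vc(v,Z_v)$ as the original method. Hence some $\lfloor(1-\epsilon)k/\ln k\rfloor$-anonymous table does at least as well.

**Conclusion 3.2** *Suppose that information loss is summed over rows, and that the same set of possible rows is allowed. Then every lower bound on the loss of $\lfloor(1-\epsilon)k/\ln k\rfloor$-anonymity, for large $k$, also holds on the same database for every method of confidence at most $1/k$. In this sense, no such method escapes the curse of dimensionality of k-anonymity.*

Theorem 3.3 also sharpens the theorem of Alon and Wormald. Their analysis of random regular graphs [5, Section 2] shows that the following constant is optimal.

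**Corollary 3.3** *As $r\to\infty$, every $r$-regular graph has a spanning forest of stars with at least $(1-o(1))r/\ln r$ edges each.*

**Proof:** Mark each vertex with probability $1/\ln^2r$. By the Chernoff bound and the local lemma, some outcome gives every vertex $(1+o(1))r/\ln^2r$ marked neighbors. Let each vertex release a uniformly random marked neighbor. This method has confidence at most $(1+o(1))/r$. Take a table from Theorem 3.3(a), and use its distinct rows as centers. Remove the centers from the groups. Each group lies in one neighborhood, so it loses only $o(r/\ln r)$ members. ■

## 4 Effects of the Perturbing Distribution

The examples above use specially designed randomizers. We now examine the two perturbing distributions of [1].

### 4.1 Gaussian Perturbing Distribution

By Corollary 3.2 with $k=N$, a loss factor of $(1+o(1))\ln N$ always suffices. For gaussian perturbations, this order is necessary.

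**Theorem 4.1** *For every large $N$, let $\lambda=(\ln N)/2000$ and $d=\lceil\lambda^4\rceil$. There are $N$ records in $\mathbb R^d$ and a spherical gaussian perturbation for which no coordination ensures $gs_v\ge\lfloor kr_v/\lambda\rfloor$ for all $v$ with probability one.*

**Proof:** Asymptotics here refer to $\lambda\to\infty$. Put $\beta=13\sqrt\lambda$, $\sigma=\sqrt d/\beta$ and $\zeta=\lambda^{-4/3}$. Let $G$ be a standard gaussian vector, and let $\bar\Phi$ be the normal tail function. We have $|\,\|G\|/\sqrt d-1|\le\zeta$, except with probability $\exp(-\Omega(\lambda^{4/3}))$.

Let $\mu$ be the law of $\sqrt d\,G/\|G\|$. For a unit vector $e$, let $C(e,t)$ be the cap $\{x:\langle x,e\rangle\ge t\}$ of the sphere of radius $\sqrt d$. Call the cap *typical* if $\beta/2\le t\le2\beta$. Since $\zeta\beta^2\to0$, a typical cap satisfies
$$\mu(C(e,t))=(1+o(1))\,\bar\Phi((1-\zeta)t)\ge e^{-400\lambda}.$$

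*Typical caps cover inefficiently.* Consider typical caps $C(e_i,t_i)$ of total measure at most $3\lambda$. Šidák's inequality [18] states that centered jointly gaussian variables satisfy $P(|g_i|\le c_i\text{ for all }i)\ge\prod_iP(|g_i|\le c_i)$. So with probability at least $e^{-(6+o(1))\lambda}$, we have $|\langle G,e_i\rangle|<(1-\zeta)t_i$ for all $i$. If also $\|G\|\ge(1-\zeta)\sqrt d$, then $\sqrt d\,G/\|G\|$ is in none of the caps. Thus the caps leave measure at least $e^{-7\lambda}$ uncovered.

*The database.* Let $J=\lceil e^{500\lambda}\rceil$ and $\alpha=e^{-500\lambda}$. Draw $N$ points from $\mu$, with empirical measure $\mu_N$. By the Vapnik–Chervonenkis inequality [20], the probability that $|\mu_N-\mu|>\alpha$ on some union of at most $J$ caps is at most $4(2N+1)^{(d+1)J}e^{-N\alpha^2/8}<1$. Fix a database for which this does not happen.

The perturbation is $Z_v=X_v+\sigma G$. Associate with $v$ the cap with $e=Z_v/\|Z_v\|$ and $t=\langle X_v,e\rangle$. It contains $X_v$. All records have the same norm, so it contains exactly $kr_v$ records.

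We have $\langle X_v,Z_v\rangle=\sigma\sqrt d\,(\beta+g)$, with $g$ standard normal. Also $\|Z_v\|=(1+o(1))\sigma\sqrt d$ outside the exceptional event for $\|G\|$. In that case the cap is typical unless $|g|>\beta/3$. So it is atypical with probability at most $e^{-9\lambda}$.

*The contradiction.* Suppose that the coordination exists. Since $gs_v\ge1$, it ensures $gs_v\ge kr_v/(2\lambda)$. Choose an outcome with this property and with at most $e^{-9\lambda}N$ atypical caps. In each group, keep the largest typical cap, if there is one. The caps of a group are nested, so the kept caps cover every record whose own cap is typical.

The group sizes sum to $N$, so the kept caps have total $\mu_N$ measure at most $2\lambda$. Each of them has $\mu_N=(1+o(1))\mu$. Hence their total $\mu$ measure is at most $3\lambda$, and there are at most $J$ of them. They leave $\mu$ measure at most $e^{-9\lambda}+\alpha<e^{-7\lambda}$ uncovered, a contradiction. ■

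### 4.2 Uniform Perturbing Distribution

For uniform perturbations, the classical dithered quantizer [17] is already a perfect coordination.

**Observation 4.1** *If the perturbation is uniform on a box $B=\prod_i[0,a_i)$, there is a coordination with $gs_v=kr_v$ for all $v$.*

**Proof:** Shift the lattice $\prod_ia_i\mathbb Z$ by a uniform point of $B$. Let $Z_v$ be its unique point in $X_v+B$. Then $Z_v-X_v$ is uniform on $B$. A record $u$ is counted by $kr_v$ exactly when $Z_v\in X_u+B$, that is, when $Z_u=Z_v$. ■

**Conclusion 4.1** *Levels obtained from uniform noise convert into anonymity without loss. Levels obtained from gaussian noise can lose a factor of order $\ln N$ in high dimensionality, and never need to lose more.*

## 5 Effects of Removing the Trusted Server

The coordinations of Section 3 depend on the whole database. A *collection-time rule* uses only a public random seed, independent of the data. Each person computes her row from the seed, her own record and private coins. Averaged over the seed, the row must have the prescribed density.

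We use a variant of the Poisson coupling [6, 13]. The seed is a Poisson process of points $(z,t)$, $t>0$, with intensity $\lambda\,dz\,dt$. The *options* of $v$ are the points with $t\le f_v(z)$. She releases the $z$ of a uniformly chosen option. If she has none, she samples from $f_v$ privately. Let $\mathcal{AR}=\frac1N\sum_vE[kr_v]$ be the expected average randomization level.

**Theorem 5.1** *Let $0<\delta<1$, $H=\ln(3N/\delta)$ and $\lambda\ge H$. This rule is a coordination for every database. With probability at least $1-\delta$, every record with $kr_v\ge24\lambda H$ has $gs_v\ge kr_v/(6\lambda)$. Moreover, every measurable $\phi$ with values in $[0,1]$ satisfies*
$$\mathrm{Var}\Big(\frac1N\sum_v\phi(Z_v)\Big)\le\frac{1/4+4\,\mathcal{AR}/\lambda}{N}.$$

**Proof:** The number $n_v$ of options is Poisson with mean $\lambda$. Given $n_v$, the options are uniform under the graph of $f_v$. So $Z_v$ has density $f_v$.

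Except with probability $2Ne^{-\lambda}$, all $n_v$ lie in $[1,3\lambda]$. Condition on such a seed and on the choice of $v$. Her point is an option for every record counted by $kr_v$. So $gs_v$ stochastically dominates a binomial variable with parameters $kr_v$ and $1/(3\lambda)$. This falls below half its mean with probability at most $e^{-kr_v/(24\lambda)}\le e^{-H}$. A union bound proves the claim on group sizes.

Given the seed, $\sum_v\phi(Z_v)$ has variance at most $N/4$. Let $M$ be its conditional mean. The Poisson Poincaré inequality [12, Chapter 18] states that $\mathrm{Var}(M)\le\lambda\int E[D_{z,t}^2]\,dz\,dt$, where $D_{z,t}$ is the change in $M$ caused by adding the point $(z,t)$.

Here $|D_{z,t}|\le\sum_{v\in A(z,t)}1/(1+n_v)$ and $E[(1+n_v)^{-2}]\le2/\lambda^2$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}(M)\le\frac2\lambda\int|A(z,t)|^2\,dz\,dt=\frac2\lambda\sum_{u,v}\int\min(f_u,f_v)\,dz\le\frac4\lambda\sum_vE[kr_v].$$
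Adding the two variances and dividing by $N^2$ completes the proof. ■

Thus aggregate distributions can still be estimated when $\mathcal{AR}/\lambda$ is small compared with $N$. The loss now depends on $N$, and this cannot be avoided.

**Theorem 5.2** *Let $k\ge1$, $g\ge3$ and $N=(2k+1)g$. There is a randomizer with the following property. Suppose that a collection-time rule gives an m-anonymous table with probability at least $1/2$ on every database of $N$ records which are always k-randomized. Then $m<1+6k/\ln(g/2)$.*

**Proof:** Assume that $m\ge2$. The possible rows form $g$ blocks, and each block has two halves of $8k$ rows. A filler record releases a uniform row of one half. A target record specifies $4k$ rows in each half of one block, and releases one of these $8k$ rows uniformly.

Let the database have $k$ fillers for each half, and one independent, uniformly random target for each block. Every record is always k-randomized.

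Fix the seed. Call a row heavy if the expected number of fillers which release it is at least $(m-1)/2$. Each half has at most $h=2k/(m-1)\le2k$ heavy rows. So a random target specifies no heavy row with probability at least $16^{-h}$. In that case, by Markov's inequality, its group has fewer than $m$ members with probability at least $1/2$.

The blocks are independent given the seed. Averaged over the databases, the success probability is therefore at most $\exp(-g\,16^{-h}/2)$. If this is at least $1/2$, then $16^h>g/2$, which gives the bound. ■

**Conclusion 5.1** *For always k-randomized data with $\ln^3N\le k\le\sqrt N$, the worst-case loss factor for anonymizing the whole table is $(1+o(1))\ln k$ with a trusted server. It is $\Theta(\ln N)$ with only a public seed.*

## 6 Discussion and Future Directions

The equivalence suggested in [1] holds in a literal form. A randomization is a random anonymization with the same row distributions, and the series $\sum_k1/(kL(k))$ determines how much anonymity can be guaranteed. For losses summed over rows, a better randomization method can gain at most a factor of $(1+o(1))\ln k$ in the anonymity level. Some methods do gain this much.

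The results have three limitations. First, the coordinations of Section 3 preserve expectations of aggregates, but we bound variances only for the rule of Section 5. Second, we give no bounds on running time. Third, identical rows protect against identification of a row, and do not by themselves prevent inference of a sensitive attribute.

It remains open whether the sharp rate can be attained together with a variance bound, and what the leading constant is for gaussian perturbations.

## References

[1] Aggarwal C. C. On Randomization, Public Information and the Curse of Dimensionality. *ICDE Conference*, 2007.

[2] Aggarwal C. C. On k-anonymity and the curse of dimensionality. *VLDB Conference*, 2005.

[3] Agrawal R., Srikant R. Privacy Preserving Data Mining. *ACM SIGMOD Conference*, 2000.

[4] Alon N. Transversal numbers of uniform hypergraphs. *Graphs and Combinatorics*, 6, 1990.

[5] Alon N., Wormald N. High degree graphs contain large-star factors. arXiv:0810.2053, 2008.

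[6] Angel O., Spinka Y. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[7] Bollobás B., Janson S., Riordan O. On covering by translates of a set. *Random Structures and Algorithms*, 38, 2011.

[8] Carr R., Vempala S. Randomized metarounding. *Random Structures and Algorithms*, 20, 2002.

[9] Feige U. On allocations that maximize fairness. *SODA Conference*, 2008.

[10] Haeupler B., Saha B., Srinivasan A. New Constructive Aspects of the Lovász Local Lemma. *Journal of the ACM*, 58, 2011. Theorem numbers refer to arXiv:1001.1231.

[11] Ikarashi D., Kikuchi R., Chida K., Takahashi K. k-anonymous Microdata Release via Post Randomisation Method. arXiv:1504.05353, 2015.

[12] Last G., Penrose M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] Li C. T., Anantharam V. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Information Theory*, 67, 2021.

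[14] Lovász L. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13, 1975.

[15] McDiarmid C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] Samarati P. Protecting Respondents' Identities in Microdata Release. *IEEE Trans. Knowl. Data Eng.*, 13(6), 2001.

[17] Schuchman L. Dither signals and their effect on quantization noise. *IEEE Trans. Communication Technology*, 12, 1964.

[18] Šidák Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

[19] Tassa T., Mazza A., Gionis A. k-Concealment: An Alternative Model of k-Type Anonymity. *Transactions on Data Privacy*, 5, 2012.

[20] Vapnik V. N., Chervonenkis A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

[21] Wong W. K., Mamoulis N., Cheung D. W. Non-homogeneous generalization in privacy preserving data publishing. *ACM SIGMOD Conference*, 2010.
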